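# Projection Pursuit Approximation: An Exact Criterion for Gaussian-Type Designs and an Uncertainty Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Give $\mathbb R^p$ a density $e^{-V}$, where the Hessian of $V$ lies between two positive constants. For each $1\le \ell<p$ and $\alpha>0$ we characterize the square integrable functions that can be approximated, with $L^2$ error $O(n^{-\alpha})$, by sums of $n$ functions of freely chosen $\ell$-dimensional projections. The condition is that a windowed Fourier transform be concentrated on a band of complex frequencies attached to $n$ subspaces. No smoothness is assumed and no logarithm is lost. For $\ell=p-1$ the band is given in closed form. We also extend Logan's uncertainty principle, up to constants depending on $p$, to arbitrary finite families of projections in every dimension.

## 1. Introduction and Statement of Main Results

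Projection pursuit regression (Friedman and Stuetzle (1981)) rests on approximations of the form

$$f(x)\approx\sum_{j=1}^n g_j(\pi_jx),\qquad x\in\mathbb R^p. \tag{1.1}$$

Here $\pi_j$ is the orthogonal projection on a subspace $W_j$ of dimension $\ell$, with $1\le\ell<p$. The subspaces and the functions $g_j$ are free. In the classical case $\ell=1$ the terms are called ridge functions.

Diaconis and Shahshahani (1983) studied equality in (1.1), for $\ell=1$, through the differential operators that annihilate the right side. They ended by asking how one can tell that a function is well approximable. They pointed to the theorem of Logan (1975), which ties $n$ directions in the plane to the frequencies in a disc of radius $n$. A disc cannot be the whole answer, since one ridge function may contain arbitrarily high frequencies. We show that the annihilating operators single out the correct set of frequencies.

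Call $\mu=e^{-V}dx$ a *Gaussian-type design* if $V\in C^2(\mathbb R^p)$ and, for some $\kappa\geq 1$,

$$\kappa^{-1}I\le\nabla^2V\le\kappa I. \tag{1.2}$$

Every non-degenerate normal law is an example. Let $\sigma_n(f)$ be the distance in $L^2(\mu)$ from $f$ to the sums (1.1) with each term in $L^2(\mu)$. No bound is placed on the terms or on the angles between subspaces. Functions may be complex valued, and $z\cdot w=\sum z_kw_k$.

For $\zeta\in\mathbb C^p$, the function $|e^{\zeta\cdot y}|^2e^{-V(y)}$ is largest at the point $x$ with $\nabla V(x)=2\operatorname{Re}\zeta$. We measure how much of this exponential is present in $f$ by

$$Tf(\zeta)=e^{-V(x)/2}\int f(x+y)\,e^{-\zeta\cdot y-\kappa|y|^2}\,dy .$$

The norm of $Tf$ in $L^2(\mathbb C^p)$ is comparable to the norm of $f$ in $L^2(\mu)$.

**DEFINITION.** Let $A$ be a finite family of $\ell$-dimensional subspaces, and let $Z\subset\mathbb C^p$ be the union of their complexifications. For a unit vector $\theta\in\mathbb C^p$, let $\Lambda_A(\theta)$ be the least $m$ such that $\theta^{\otimes m}$ has distance at least $1/\sqrt2$ from the span of $\{z^{\otimes m}:z\in Z\}$, or $\infty$ if there is none. The *bands* of $A$ are

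$$B_t(A)=\{\zeta\ne0:\ |\zeta|^2<t\,\Lambda_A(\zeta/|\zeta|)\},\qquad t>0.$$

The empty family has empty bands.

The bands do not depend on the design, and membership is decided by linear algebra. For $\ell=1$ and unit directions $a_j$, the condition on $m$ is $v^*G^+v\le\frac12$, where $v_j=(a_j\cdot\theta)^m$ and $G^+$ is the pseudoinverse of the matrix $((a_j\cdot a_k)^m)$. Dually, $\Lambda_A(\theta)$ is the least order of a homogeneous operator that annihilates the sums (1.1) and has a large symbol at $\theta$. Put

$$\tau_n(f)=\inf_{|A|\le n}\Big(\int_{\mathbb C^p\setminus B_1(A)}|Tf|^2\Big)^{1/2}.$$

For non-negative sequences, write $u\prec v$ if for each $\beta>0$ there is a $C$ with

$$u_n\le C\max_{0\le k\le n}\Big(\frac{k+1}{n+1}\Big)^\beta v_k\qquad\text{for all } n.$$

**THEOREM 1.** *Assume (1.2). Every $f\in L^2(\mu)$ satisfies $\sigma(f)\prec\tau(f)$ and $\tau(f)\prec\sigma(f)$, with constants depending only on $p,\kappa,\beta$. In particular, for each $\alpha>0$,*

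$$\sigma_n(f)=O(n^{-\alpha})\quad\text{if and only if}\quad\tau_n(f)=O(n^{-\alpha}).$$

The same equivalence follows for the rates $n^{-\alpha}(\log n)^s$. Whether $f$ has such a rate depends only on the modulus of $Tf$.

For hyperplanes the band has a closed form. This case includes ridge functions of two variables.

**THEOREM 2.** *Let $\ell=p-1$, and let $A$ consist of $n\geq1$ distinct hyperplanes with unit normals $b_j$. Let $d_1\le\dots\le d_n$ be the numbers $|b_j\cdot\theta|$ in increasing order. Then*

$$c\max_j\, j/d_j^2\ \le\ \Lambda_A(\theta)\ \le\ C\max_j\, j/d_j^2,$$

*with $c,C>0$ depending only on $p$. Theorem 1 remains true with $B_1(A)$ replaced by*

$$B^*(A)=\{\zeta:\ \text{for some } j\ge1,\ \text{at least } j \text{ of the normals satisfy } |b\cdot\zeta|<\sqrt j\,\}.$$

**APPLICATION 1.** Let $p=2$ and $\zeta=u+i\xi\neq0$. The minimum $\delta$ of $|b\cdot\zeta|^2$ over real unit vectors $b$ is the smaller eigenvalue of $uu^{\mathsf T}+\xi\xi^{\mathsf T}$. It lies between $\det(u,\xi)^2/|\zeta|^2$ and twice that number. The point $\zeta$ belongs to $B^*(A)$ for some family of $n$ lines exactly when $n>\delta$.

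Recall that $2u=\nabla V(x)$. Thus a single direction reaches an oscillation of any frequency that runs across the level curves of the design. A rapid oscillation along those curves, far out in the tails, is reached only by many directions acting together. This accounts for the contrast between radial and harmonic functions that Donoho and Johnstone (1989) found for the normal design.

**APPLICATION 2.** Under (1.2), $\sigma(\varphi f)\prec\sigma(f)$ for every Schwartz function $\varphi$ and every $\ell$. A smooth cutoff generally destroys an exact representation, but it preserves every power rate of approximation. The proof is at the end of Section 2.

The same method applies in Logan's setting of compact support. For a real unit vector $\theta$, let $\Delta_A(\theta)$ be the least degree of a homogeneous polynomial that vanishes on the subspaces of $A$, equals 1 at $\theta$, and has modulus at most 2 on the real unit sphere. It is $\infty$ if there is none. Put

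$$D_t(A)=\{\xi\in\mathbb R^p\setminus\{0\}:\ |\xi|<t\,\Delta_A(\xi/|\xi|)\}.$$

A *ghost* is a function $h\in L^2(\mathbb R^p)$, supported in the unit ball, whose marginal on each subspace of $A$ is zero. The last condition says that $\hat h$ vanishes on these subspaces. To vanish *to order $K$* means that all derivatives of order less than $K$ vanish.

**THEOREM 3.** *Let $A$ be any non-empty finite family of $\ell$-dimensional subspaces. The constants $c,C>0$ below depend only on $p$.*

*(a) Every ghost satisfies*

$$\int|\hat h(\xi)|^2\,\frac{\Delta_A(\xi/|\xi|)^2}{|\xi|^2}\,d\xi\le C\int|h|^2 .$$

*So at most a fraction $C\epsilon^2$ of its energy lies in $D_\epsilon(A)$.*

*(b) If $h$ is a ghost and $\hat h$ vanishes to order $K$ on the subspaces, then $\|\hat h\|_{L^2(D_{cK}(A))}\le Ce^{-K}\|h\|_2$.*

*(c) Let $\varphi$ be smooth with compact support in the open unit ball, and let $M\geq1$. If $f\in L^2(\mathbb R^p)$ and $\hat f=0$ on $D_t(A)$, then $\varphi f$ is within $C't^{-M}\|f\|_2$ of a ghost. Here $C'$ depends only on $p,\varphi,M$.*

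Up to a constant, then, $\Delta_A(\theta)$ is the highest frequency that the projections resolve in the direction $\theta$. For $n$ distinct lines in the plane $\Delta_A\ge n$, which gives Logan's disc. Logan found the sharp radius of that disc, and our constants are not sharp. Louis (1984) and Natterer (1986) give versions in higher dimensions in which the resolved set is a ball. Section 3 proves Theorem 3 and derives a version of Theorem 1 for compactly supported functions.

The earlier results on rates that we know are of three kinds. Some treat the worst function in a smoothness class: see Petrushev (1998) and Maiorov (1999) for $\ell=1$, and Geuchen et al. (2024) for general $\ell$. Some give sufficient conditions, as in Barron (1993) and the ridgelet theory of Candès (2003). Others treat special functions, as in Donoho and Johnstone (1989), Oskolkov (1997), and Konovalov, Leviatan and Maiorov (2008). The recent inverse theorems of Liu et al. (2026) concern a fixed activation function and prescribed, quasi-uniform parameters.

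Our main tool turns a polynomial with zeros of order $K$ into one with ordinary zeros and degree smaller by a factor proportional to $K$. That idea, and its proof by $L^2$ estimates, are due to Waldschmidt (1977) and Skoda (1977). We need a version that also keeps the polynomial nearly maximal at a given point.

All our results concern best approximation in $L^2$ in a fixed dimension. They do not say that a greedy algorithm attains the best rate.

## 2. Proof and Discussion of Theorems 1 and 2

Put $r=p-1$ and $q=p-\ell$. Constants depend only on $p$ and $\kappa$ unless stated otherwise. Those in Lemmas 1–3 depend only on $p$. In the lemmas, $A$ is non-empty.

A *form* is a homogeneous polynomial with complex coefficients. For $Q=\sum c_\alpha z^\alpha$ of degree $m$, let $[Q]^2=\sum|c_\alpha|^2\alpha!/m!$. Then $[Q]$ is the Euclidean norm of the symmetric tensor of $Q$. It is unitarily invariant, and $|Q(z)|\le[Q]\,|z|^m$. By duality, $\Lambda_A(\theta)$ is the least degree of a form with

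$$Q=0\text{ on }Z,\qquad Q(\theta)=1,\qquad[Q]^2\le2. \tag{2.1}$$

In particular $\Lambda_A\ge1$, and $\Lambda_A$ increases with $A$. Integration of monomials gives

$$[Q]^2=\binom{m+r}{r}\frac{r!}{\pi^r}\int_{\mathbb C^r}\frac{|Q(y,1)|^2}{(1+|y|^2)^{m+r+1}}\,dy. \tag{2.2}$$

Similarly, for an entire function $F$ with homogeneous parts $F_k$,

$$\int_{\mathbb C^p}|F|^2e^{-\gamma|z|^2}dz=(\pi/\gamma)^p\sum_k k!\,\gamma^{-k}[F_k]^2. \tag{2.3}$$

Theorem 1 will follow from six lemmas. The first uses the extension theorem of Ohsawa and Takegoshi (1987), in this form. If $\chi$ is plurisubharmonic on $\mathbb C^k$ and $g$ is holomorphic on $\{z_k=0\}$ with $\int|g|^2e^{-\chi}<\infty$, then $g$ has an entire extension $G$ with

$$\int_{\mathbb C^k}|G|^2e^{-\chi}(1+|z_k|^2)^{-2}\le C\int_{z_k=0}|g|^2e^{-\chi},$$

where $C$ is an absolute constant.

**LEMMA 1.** *Let $K\ge1$ be an integer and $R$ a polynomial on $\mathbb C^r$ with $|R(0)|\ge e^{-K}$. There is an entire $G$ with $G(0)=1$ that vanishes wherever $R$ vanishes to order $K$, and*

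$$\int|G|^2\,|R|^{-2r/K}(1+|z|^2)^{-2r}\,dz\le C. \tag{2.4}$$

*Proof.* Take $\chi=(2r/K)\log|R|$, so that $e^{-\chi(0)}\le e^{2r}$. Extend the value 1 from the origin, one coordinate at a time. This gives (2.4). Near a zero $z_0$ of order $K$ we have $|R|^{-2r/K}\ge c'|z-z_0|^{-2r}$ for some $c'>0$. This is not locally integrable in $\mathbb R^{2r}$, so $G(z_0)=0$. ∎

**LEMMA 2.** *(i) If a form $Q$ of degree $m$ vanishes on $Z$, $Q(\theta)=1$, and $[Q]^2\le N$ for an integer $N$, then $\Lambda_A(\theta)\le Nm$.*

*(ii) If a non-zero form $Q$ of degree $D$ vanishes to order $K$ on $Z$, and $|Q(\theta)|\ge e^{-K}\max_{|z|=1}|Q|$, then $\Lambda_A(\theta)\le C_0D/K$.*

*Proof.* Choose unitary coordinates with $\theta=(0,\dots,0,1)$.

(i) Write $Q=z_p^m+Q'$. Then $[Q']^2\le N-1$, and each monomial of $Q'$ has $\alpha_p\le m-1$. Multiplication by $z_p^k$ multiplies the squared norm of such a monomial by

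$$\prod_{j=1}^k\frac{\alpha_p+j}{m+j}\le\frac m{m+k}.$$

So $z_p^{(N-1)m}Q$ satisfies (2.1).

(ii) Normalize the maximum to be 1. Since $D\ge K$, the integer $m=\lceil D/K\rceil$ is at most $2D/K$. Apply Lemma 1 to $R(z)=Q(z/\sqrt m,1)$. We have

$$|R(z)|^{2r/K}\le(1+|z|^2/m)^{rm},\qquad(1+|z|^2)^{2r}\le(1+|z|^2/m)^{2rm}.$$

Therefore $\int|G|^2(1+|z|^2/m)^{-3rm}dz\le C$, which forces $G$ to be a polynomial of degree less than $3rm$.

Let $P$ be the form of degree $3rm$ with $P(y,1)=G(\sqrt m\,y)$. By Lemma 1 it vanishes at the points of $Z$ with $z_p\neq0$. It vanishes at the others because it is divisible by $z_p$. Also $P(\theta)=1$, and (2.2) gives

$$[P]^2\le C\binom{3rm+r}{r}m^{-r}\le C.$$

Now apply (i). ∎

Multiple zeros arise when subspaces coalesce. Fix an integer $K\ge1$. For each $W\in A$ choose a unit vector $a\in W$ and an orthonormal basis $\nu_1,\dots,\nu_q$ of $W^\perp$. Let $A^\epsilon$ consist of the subspaces

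$$\Big\{w+\epsilon(a\cdot w)\sum_k s_k\nu_k:\ w\in W\Big\},\qquad W\in A,\quad s\in\{0,\dots,K-1\}^q.$$

Thus $|A^\epsilon|\le K^q|A|$. Let $Y_K$ be the span of the functions $e^{iw\cdot x}\prod_k(\nu_k\cdot x)^{s_k}$, for the same $W$ and $s$, and for $w\in W$ with $a\cdot w\ne0$.

**LEMMA 3.** *(i) Each element of $Y_K$ is a limit as $\epsilon\to0$, locally uniformly and in $L^2(\mu)$, of sums (1.1) over $A^\epsilon$.*

*(ii) $\liminf_{\epsilon\to0}\Lambda_{A^\epsilon}\ge K\Lambda_A/C_0$. Consequently*

$$\tau_{K^q|A|}(f)\le\|Tf\|_{L^2(\mathbb C^p\setminus B_{K/C_0}(A))}. \tag{2.5}$$

*Proof.* (i) Replace $\nu_k\cdot x$ by $(e^{i\epsilon(a\cdot w)\nu_k\cdot x}-1)/(i\epsilon\,a\cdot w)$ and expand. Each resulting exponential has its frequency in a subspace of $A^\epsilon$. The quotient has modulus at most $|\nu_k\cdot x|$, so dominated convergence applies.

(ii) Suppose the lower limit at $\theta$ is a finite number $D$. Along a sequence $\epsilon\to0$, forms of degree $D$ satisfying (2.1) for $A^\epsilon$ converge to a form $Q$ with $Q(\theta)=1$ and $[Q]\le\sqrt2$.

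Let $w\in W$ with $a\cdot w\neq0$. The divided differences of these forms at $w$, of order $s_k<K$ in each direction $\nu_k$ and with step $\epsilon\,a\cdot w$, are zero. So the corresponding derivatives of $Q$ vanish at $w$, and hence on the complexification of $W$. Differentiating along $W$ shows that $Q$ vanishes to order $K$ on $Z$. Lemma 2(ii) gives $\Lambda_A(\theta)\le C_0D/K$.

Each point of $B_{K/C_0}(A)$ therefore lies in $B_1(A^\epsilon)$ for all small $\epsilon$. Dominated convergence gives (2.5). ∎

We next introduce a transform dual to $T$. Write $\zeta=u+i\xi$ and $\nabla V(x)=2u$. By (1.2), the map $(x,\xi)\mapsto\zeta$ is a diffeomorphism with Jacobian bounded above and below, and

$$|y|^2/(2\kappa)\le V(x+y)-V(x)-2u\cdot y\le\kappa|y|^2/2. \tag{2.6}$$

For $h\in L^2(\mu)$ put

$$H(z)=\int h(y)e^{z\cdot y}d\mu(y),\qquad Lh(\zeta)=e^{V(x)/2-\zeta\cdot x}H(\zeta).$$

The function $H$ is entire. For fixed $x$, both $Tf$ and $Lh$ are Fourier integrals in $\xi$. Plancherel's theorem and (2.6) give

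$$\int|Tf|^2d\xi\le(2\pi)^p\int(|f|^2e^{-V})(x+y)\,e^{-3\kappa|y|^2/2}dy,$$

$$\int|Lh|^2d\xi\le(2\pi)^p\int(|h|^2e^{-V})(x+y)\,e^{-|y|^2/(2\kappa)}dy,$$

$$\int Tf\;Lh\,d\xi=(2\pi)^p\int(fhe^{-V})(x+y)\,e^{-\kappa|y|^2}dy.$$

The first inequality reverses if $3\kappa/2$ is replaced by $2\kappa$. Integrating in $x$ shows that $T$ and $L$ are bounded from $L^2(\mu)$ to $L^2(\mathbb C^p)$, and that for a constant $c_0>0$

$$\int fh\,d\mu=c_0\iint Tf\;Lh\,dx\,d\xi. \tag{2.7}$$

**LEMMA 4.** *If $H$ vanishes to order $K$ on $Z$, then $\|Lh\|_{L^2(B_{cK}(A))}\le Ce^{-cK}\|h\|$.*

*Proof.* Put $\gamma=2\kappa+1$ and $c=1/(4\gamma C_0)$, where we may assume $C_0\ge1$. Fix $\zeta=\lambda\theta$ in $B_{cK}(A)\setminus Z$, with $\lambda=|\zeta|$ and with $u,x$ as above. Let $u',x'$ correspond to another point $z$. The left side of (2.6), with $y=x'-x$, gives

$$u'\cdot x'-V(x')/2\le u'\cdot x-V(x)/2+\kappa|u'-u|^2.$$

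Hence the entire function

$$F(z)=H(z)\exp\{V(x)/2-z\cdot x+\gamma z\cdot\bar\zeta-\gamma\lambda^2/2\}$$

satisfies $|F(z)|^2e^{-\gamma|z|^2}\le|Lh(z)|^2e^{-|z-\zeta|^2}$, with equality at $z=\zeta$.

Since $Z$ is a cone, each homogeneous part $F_k$ vanishes to order $K$ on $Z$. Put $k_0=K\Lambda_A(\theta)/C_0$. Lemma 2(ii) gives $|F_k(\theta)|\le e^{-K}[F_k]$ for $k<k_0$. For all $k$ we have $|F_k(\theta)|\le[F_k]$. Apply Cauchy–Schwarz and (2.3) to $F(\zeta)=\sum\lambda^kF_k(\theta)$:

$$|Lh(\zeta)|^2\le C\Big(e^{-2K}+e^{-\gamma\lambda^2}\sum_{k\ge k_0}\frac{(\gamma\lambda^2)^k}{k!}\Big)\int|Lh(z)|^2e^{-|z-\zeta|^2}dz.$$

The Poisson tail is at most $e^{2\gamma\lambda^2-k_0}\le e^{-k_0/2}\le e^{-K/(2C_0)}$. Integrate in $\zeta$. ∎

**LEMMA 5.** *If $g$ is a sum (1.1) over $A$, then $\|Tg\|_{L^2(\mathbb C^p\setminus B_t(A))}\le Ce^{-ct}\|g\|$ for all $t>0$.*

*Proof.* Trigonometric sums are dense in $L^2$ of any finite measure on $W_j$. So we may assume that $g$ is a finite combination of exponentials $e^{\eta\cdot y}$ with $\eta\in Z$.

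Fix a non-zero $\zeta=\lambda\theta$ outside $B_t(A)$. Take $Q$ as in (2.1), of degree $m\le\lambda^2/t$, and put

$$F(w)=\lambda^{-m}Q(\zeta+w)\exp(-m\,w\cdot\bar\zeta/\lambda^2).$$

Then $F(0)=1$. The inequality $s\le e^{s-1}$, with $s=|\zeta+w|^2/\lambda^2$, gives

$$\frac{|\zeta+w|^m}{\lambda^m}\,\big|e^{-m\,w\cdot\bar\zeta/\lambda^2}\big|\le e^{m|w|^2/(2\lambda^2)},\qquad|F(w)|\le\sqrt2\,e^{m|w|^2/(2\lambda^2)}. \tag{2.8}$$

By the Schwarz lemma, $|1-F(w)|\le4|w|/\sqrt t$ for $|w|\le\sqrt t$. Together with (2.8) this yields, for all $w$,

$$|1-F(w)|\le\frac{4|w|}{\sqrt t}\,e^{|w|^2/(2t)}\le e^{-1+23|w|^2/t}.$$

Let $M=\lfloor t/(368\kappa)\rfloor$ and $\Phi=(1-F)^M$. Then

$$\Phi(\eta-\zeta)=1\ \text{ for }\eta\in Z,\qquad|\Phi(w)|\le e^{-M}e^{|w|^2/(16\kappa)}. \tag{2.9}$$

Let $G_x(y)=g(x+y)\exp\{-V(x)/2-u\cdot y-\kappa|y|^2/2\}$. By (2.6), $\int\|G_x\|_2^2\,dx\le C\|g\|^2$. We claim that, with a constant $c_1$ depending only on $p$ and $\kappa$,

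$$Tg(\zeta)=c_1\iint_{\mathbb R^p\times\mathbb R^p}\Phi(y+2is)\,e^{-|y|^2/(4\kappa)-|s|^2/(2\kappa)}\,\widehat{G_x}(\xi+s)\,dy\,ds. \tag{2.10}$$

It suffices to check this for $g(y)=e^{\eta\cdot y}$. Put $w=\eta-\zeta$. Apart from constants and the common factor $e^{\eta\cdot x-V(x)/2}$, the value $Tg(\zeta)$ is $e^{w\cdot w/(4\kappa)}$, and $\widehat{G_x}(\xi+s)$ is $e^{(w-is)\cdot(w-is)/(2\kappa)}$. With $z=y+2is$, the double integral becomes a constant times

$$e^{w\cdot w/(2\kappa)}\int_{\mathbb C^p}\Phi(z)e^{-z\cdot w/(4\kappa)}\;e^{(\bar z\cdot w-|z|^2)/(4\kappa)}\,dz.$$

The reproducing formula for the space with norm (2.3) (Bargmann (1961)) reads

$$(\gamma/\pi)^p\int\Psi(z)e^{\gamma(\bar z\cdot w-|z|^2)}dz=\Psi(w).$$

By (2.9) it applies with $\gamma=1/(4\kappa)$ and $\Psi(z)=\Phi(z)e^{-z\cdot w/(4\kappa)}$. The result is a constant times $\Phi(w)e^{w\cdot w/(4\kappa)}$. Since $\Phi(w)=1$, (2.10) follows.

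From (2.9) and (2.10),

$$|Tg(\zeta)|\le Ce^{-M}\int|\widehat{G_x}(\xi+s)|\,e^{-|s|^2/(4\kappa)}ds.$$

The right side no longer involves $Q$. Apply Young's inequality in $\xi$ and integrate in $x$. ∎

The last lemma is a version of the telescoping argument used in inverse theorems of approximation; see DeVore and Lorentz (1993, Chapter 7).

**LEMMA 6.** *Let $\{0\}=\Sigma_0\subset\Sigma_1\subset\cdots$ be subsets of a normed space with $\Sigma_m-\Sigma_n\subset\Sigma_{m+n}$. Let $v_n(f)$ be the distance from $f$ to $\Sigma_n$. Let $u_n(f)\geq0$ be non-increasing in $n$, with*

$$u_0(f)\le C\|f\|,\qquad u_{m+n}(f+g)\le u_m(f)+u_n(g).$$

*Suppose that, for each $\beta$, $u_{Nn}(g)\le C_\beta N^{-\beta}\|g\|$ for all positive integers $N,n$ and all $g\in\Sigma_n$. Then $u(f)\prec v(f)$.*

*Proof.* Choose $g_j\in\Sigma_{2^j-1}$ with $\|f-g_j\|$ arbitrarily close to $v_{2^j-1}(f)$. Then $g_0=0$ and $g_j-g_{j-1}\in\Sigma_{2^{j+1}}$. Given $J$, let $N_j=\lceil2^{(J-j)/2}\rceil$. Then $\sum_{j=1}^JN_j2^{j+1}\le2^{J+4}$, so

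$$u_{2^{J+4}}(f)\le u_0(f-g_J)+\sum_{j=1}^Ju_{N_j2^{j+1}}(g_j-g_{j-1}).$$

The hypothesis with exponent $2\beta+2$ gives

$$u_{2^{J+4}}(f)\le C'\sum_{j=0}^J2^{-(\beta+1)(J-j)}v_{2^j-1}(f)\le 2C'\max_{j\le J}2^{-\beta(J-j)}v_{2^j-1}(f).$$

This covers $2^{J+4}\le n<2^{J+5}$. For $n<16$ use $u_n\le Cv_0$. ∎

**Proof of Theorem 1.** Both $\sigma_n$ and $\tau_n$ are subadditive in the sense of Lemma 6. For $\tau_n$ this holds because bands increase with $A$.

First let $\Sigma_n$ be the set of sums (1.1), and let $u_n=\tau_n$. Lemma 5 and (2.5) give $\tau_{K^qn}(g)\le Ce^{-cK}\|g\|$ for $g\in\Sigma_n$. Take $K=\lfloor N^{1/q}\rfloor$. Lemma 6 gives $\tau(f)\prec\sigma(f)$.

For the converse, define a bounded operator $U:L^2(\mathbb C^p)\to L^2(\mu)$ by

$$\int(UF)\,h\,d\mu=c_0\iint F\;Lh\,dx\,d\xi\qquad\text{for all }h\in L^2(\mu).$$

By (2.7), $UTf=f$. Now let $\Sigma_n$ consist of the $F\in L^2(\mathbb C^p)$ that vanish outside $B_1(A)$ for some $A$ with $|A|\le n$. The distance from $Tf$ to $\Sigma_n$ is $\tau_n(f)$.

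Take such an $F$ and $A$. By Lemma 3(i), $\sigma_{K^qn}(UF)$ is at most the distance from $UF$ to $Y_K$. That distance is the supremum of $|\int(UF)h\,d\mu|$ over unit vectors $h$ with $\int gh\,d\mu=0$ for all $g\in Y_K$. For such $h$,

$$\partial_{\nu_1}^{s_1}\cdots\partial_{\nu_q}^{s_q}H(iw)=0\qquad(w\in W,\ a\cdot w\ne0,\ s_k<K).$$

By analyticity, $H$ vanishes to order $K$ on $Z$. If $cK\ge1$, Lemma 4 gives

$$\sigma_{K^qn}(UF)\le Ce^{-cK}\|F\|.$$

For smaller $K$ this holds because $U$ is bounded. Lemma 6 with $u_n(F)=\sigma_n(UF)$ gives $\sigma(f)\prec\tau(f)$. ∎

**Proof of Theorem 2.** We may assume $d_1>0$, since otherwise both sides are infinite. Number the normals so that $d_j=|b_j\cdot\theta|$. Put $M=\max_j j/d_j^2$, and note that $M\ge n$.

For the upper bound, define linear forms $X_0(z)=z\cdot\bar\theta$ and $X_j(z)=X_0(z)-(b_j\cdot z)/(b_j\cdot\theta)$. With $m=\lceil14M\rceil$, put

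$$Q=X_0^{m-4n}\prod_{j=1}^n(X_0^4-X_j^4).$$

This form vanishes on $Z$, and $Q(\theta)=1$. If $y\cdot\bar\theta=0$, then $|X_j(\theta+y)|\le|y|/d_j$. Hence

$$|Q(\theta+y)|\le\prod_{j=1}^n\big(1+M^2|y|^4/j^2\big).$$

Euler's product for $\sinh$ gives $\prod_{j\ge1}(1+s^2/j^2)\le e^{\pi s}$ for $s\ge0$. So the right side is at most $e^{\pi M|y|^2}$ for $|y|\le1$, and at most $|y|^{4n}e^{\pi M}$ for $|y|\ge1$. In both cases it is at most $(1+|y|^2)^{7M}$. Thus $|Q|\le1$ on the complex unit sphere, and Lemma 2(ii) with $K=1$ gives $\Lambda_A(\theta)\le CM$.

For the lower bound, take $Q$ as in (2.1), of degree $m=\Lambda_A(\theta)$. It is divisible by $\prod_k(b_k\cdot z)$. Fix $j$. Some coordinate vector $v$ satisfies $|b_k\cdot v|\ge p^{-1/2}$ for at least $j/p$ of the indices $k\le j$. So the function

$$s\mapsto Q(\theta+sv)\,e^{-ms\,v\cdot\bar\theta}$$

has $N\ge\max(1,j/p)$ zeros, counted with multiplicity, in the disc $|s|\le\sqrt p\,d_j$. It equals 1 at the origin. By (2.8) with $\lambda=1$, its modulus is at most $\sqrt2e^{m|s|^2/2}$. Jensen's formula on the circle of radius $e\sqrt p\,d_j$ gives

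$$N\le\log\sqrt2+me^2p\,d_j^2/2.$$

Since $\log\sqrt2\le N/2$, we obtain $j/d_j^2\le e^2p^2m$.

Finally, apart from the origin, $B^*(A)$ is the set where $|\zeta|^2<M$, with $M$ evaluated at $\zeta/|\zeta|$. Let $\tau_n^*$ be defined with $B^*$ in place of $B_1$. The bounds just proved and Lemma 3(ii) give $\tau_{Cn}\le\tau^*_n$ and $\tau^*_{Cn}\le\tau_n$ for a fixed integer $C$. So $\tau^*$ can replace $\tau$ in Theorem 1. ∎

**Remarks on Application 2.** Keep the notation of Lemma 5, and let $|w|\le\sqrt t/8$. Then $|F(w)|\ge\frac12$, so (2.8) gives $|Q(\zeta+w)|\ge|\zeta+w|^m/3$. By Lemma 2(i), $\Lambda_A\le18m$ in the direction of $\zeta+w$. Also $|w|\le\lambda/8$. It follows that $\zeta+w\notin B_{t/24}(A)$.

Fourier inversion gives

$$T(\varphi g)(\zeta)=c\int\hat\varphi(s)\,e^{is\cdot x}\,Tg(\zeta-is)\,ds.$$

Split the integral at $|s|=\sqrt t/8$. Use Lemma 5 on the inner part and the decay of $\hat\varphi$ on the outer part. The norm of $T(\varphi g)$ outside $B_t(A)$ is then at most $C_{\varphi,\beta}\,t^{-\beta}\|g\|$ for every $\beta$. By (2.5) and Lemma 6, $\tau(\varphi f)\prec\sigma(f)$. Since $\prec$ is transitive, Theorem 1 gives $\sigma(\varphi f)\prec\sigma(f)$.

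## 3. Some Generalizations

We turn to Lebesgue measure on a bounded open set $\Omega$. Let $\sigma_n(f;\Omega)$ be the error of best approximation by sums (1.1) in $L^2(\Omega)$. Using the unitary Fourier transform, put

$$\tilde\tau_n(f)=\inf_{|A|\le n}\|\hat f\|_{L^2(\mathbb R^p\setminus D_1(A))},$$

where $D_1(A)$ is empty if $A$ is. The sets $D_t(A)$ are open, since $\Delta_A$ is lower semicontinuous.

**THEOREM 4.** *If $f\in L^2(\mathbb R^p)$ has compact support in $\Omega$, then $\sigma(f;\Omega)\prec\tilde\tau(f)$ and $\tilde\tau(f)\prec\sigma(f;\Omega)$. The constants depend only on $p,\beta,\Omega$ and the support of $f$.*

Nothing is asserted about functions whose support reaches the boundary. Theorems 3 and 4 both depend on a real version of Lemma 2. Let $S$ be the real unit sphere, and write $\|Q\|=\max_S|Q|$.

**LEMMA 7.** *Let $Q$ be a non-zero form of degree $D$ that vanishes to order $K\geq1$ on the subspaces of $A$, and let $\theta\in S$.*

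*(i) $|Q(\theta)|\le3D\|Q\|/\Delta_A(\theta)$.*

*(ii) If $|Q(\theta)|\ge e^{-K}\|Q\|$, then $\Delta_A(\theta)\le C_1D/K$.*

*Proof.* Let $\psi$ be the angle between $\omega\in S$ and $\theta$. Forms are even or odd, so it suffices to bound them for $\psi\le\pi/2$. The function $J_k(\omega)=\sin k\psi/(k\sin\psi)$ agrees on $S$ with a form of degree $k-1$. It satisfies $J_k(\theta)=1$ and $|J_k|\le\min(1,\pi/(2k\psi))$.

(i) We may assume $Q(\theta)=1$. Bernstein's inequality on great circles gives $|Q(\omega)|\le1+D\|Q\|\psi$. With $k=\lceil2D\|Q\|\rceil$, the form $QJ_k$ has norm at most 2 and degree at most $3D\|Q\|$.

(ii) Assume $\|Q\|=1$ and $\theta=(0,\dots,0,1)$. Let $m=\lceil D/K\rceil\le 2D/K$, and apply Lemma 1 to $R(z)=Q(z/m,1)$. The mean value inequality and (2.4) give

$$|G(z)|\le C(1+|z|)^{2r}\max_{|w|\le1}|R(z+w)|^{r/K}. \tag{3.1}$$

So $G$ is a polynomial of degree at most $r(m+2)$. Write $\omega=(\omega',\omega_p)$. The form

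$$P(\omega)=\omega_p^{\,r(m+2)+1}\,G(m\omega'/\omega_p)$$

vanishes on the subspaces of $A$, and $P(\theta)=1$.

By a theorem of Banach (1938), a form on real Euclidean space has the same norm as its symmetric multilinear form. Hence $|Q(x+iy)|\le(|x|+|y|)^D$ for real $x,y$. For $\omega\in S$ with $\omega_p>0$, put $z=m\omega'/\omega_p$. If $|w|\le1$, then

$$|R(z+w)|\le(\omega_p^{-1}+2/m)^D\le\omega_p^{-mK}e^{2K}.$$

Now (3.1) gives $|P(\omega)|\le C(1+m\psi)^{2r}$. Thus $PJ_m^{2r}$ has norm at most $C$ and degree at most $Cm$. Apply (i) to this form. ∎

**Proof of Theorem 3.** For (a) and (b) we may assume that $\|h\|_2=1$ and that $h$ is even or odd. Expand $\hat h=\sum H_k$ in forms. Each $H_k$ vanishes to order $K$ on the subspaces, with $K=1$ in (a). In particular $H_k=0$ for $k<K$. Since $h$ is supported in the unit ball, $\|H_k\|\le C/k!$, and so

$$\lambda^k\|H_k\|\le Ce^{-2k}\qquad\text{for }k\ge e^3\lambda. \tag{3.2}$$

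Put

$$H^*(\xi)=e^{-|\xi|}+\int|\hat h(\eta)|(1+|\eta-\xi|)^{-p-1}d\eta.$$

Young's inequality gives $\|H^*\|_2\le C$. The function $\hat h$ is reproduced by convolution with a fixed Schwartz function. Therefore $|\hat h(\eta)|\le C(1+|\eta-\xi|)^{p+1}H^*(\xi)$ for all real $\eta,\xi$.

Fix $\xi=\lambda\theta$ with $\lambda>0$, and let $D=\lceil e^3\lambda\rceil$. By parity, the function

$$Q=J_D^{\,p+1}\sum_{k\le D}\lambda^kH_k$$

agrees on $S$ with a form of degree at most $(p+2)D$ that vanishes to order $K$ on the subspaces. By (3.2), the sum differs from $\hat h(\lambda\omega)$ by at most $Ce^{-2D}$. So the sum has modulus at most $C(1+D\psi)^{p+1}H^*(\xi)$. It follows that

$$\|Q\|\le CH^*(\xi),\qquad\hat h(\xi)=Q(\theta)+\sum_{k>D}\lambda^kH_k(\theta). \tag{3.3}$$

(a) If $\lambda\ge1$, apply Lemma 7(i) to each term of (3.3) and use (3.2). If $\lambda<1$, apply it to each term of $\sum_{k\geq1}\lambda^kH_k(\theta)$. In both cases

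$$|\hat h(\xi)|\le C\lambda H^*(\xi)/\Delta_A(\theta),$$

and (a) follows on integrating.

(b) If $e^3\lambda\le K$, then (3.2) gives $|\hat h(\xi)|\le Ce^{-2K}\le Ce^{-K}H^*(\xi)$. Otherwise $K\le D\le2e^3\lambda$. If $\xi\in D_{cK}(A)$ and $c$ is small, the degree of $Q$ is then less than $K\Delta_A(\theta)/C_1$. Lemma 7(ii) gives $|Q(\theta)|\le e^{-K}\|Q\|$. By (3.2) and (3.3), again $|\hat h(\xi)|\le Ce^{-K}H^*(\xi)$. This proves (b).

(c) We show that for any bounded open $\Omega$, any $\varphi\in C_c^\infty(\Omega)$, and any sum $g$ over $A$,

$$\|\widehat{\varphi g}\|_{L^2(\mathbb R^p\setminus D_t(A))}\le C't^{-M}\|g\|_{L^2(\Omega)}, \tag{3.4}$$

where $C'$ depends only on $p,\Omega,\varphi,M$. The ghosts form the orthogonal complement of these sums in $L^2$ of the unit ball. So (3.4), applied with $\bar\varphi$, gives (c) by duality.

We may assume that $M$ is an integer, that $t$ is large, and that $g$ is a combination of exponentials $e^{iw\cdot x}$ with $w$ in the subspaces. Fix a non-zero $\xi=\lambda\theta$ outside $D_t(A)$. Take a form $Q$ of degree $m=\Delta_A(\theta)\le\lambda/t$ as in the definition of $\Delta_A$, and put

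$$F(\eta)=Q(\eta)\Big(\frac{\sin(\pi|\eta|/(2\lambda))}{|\eta|}\Big)^m.$$

This is the Fourier transform of a distribution supported in the ball of radius $\pi m/(2\lambda)\le\pi/(2t)$. It vanishes on the subspaces, equals 1 at $\xi$, and is bounded by 2 on $\mathbb R^p$. Bernstein's inequality gives $|1-F(\eta)|\le\pi|\eta-\xi|/t$.

The convolution operator with multiplier $(1-F)^M$ fixes $g$. Its kernel is supported in the ball of radius $M\pi/(2t)$. For large $t$, its values near the support of $\varphi$ therefore depend only on $g_\Omega=g1_\Omega$. Hence

$$|\widehat{\varphi g}(\xi)|\le C(\pi/t)^M\int|\hat\varphi(\xi-\eta)|\,|\xi-\eta|^M\,|\widehat{g_\Omega}(\eta)|\,d\eta.$$

Young's inequality gives (3.4). ∎

**Proof of Theorem 4.** The proof of Lemma 3(ii), with Lemma 7(ii) in place of Lemma 2(ii), gives

$$\tilde\tau_{K^q|A|}(f)\le\|\hat f\|_{L^2(\mathbb R^p\setminus D_{K/C_1}(A))}\qquad\text{for all }f\in L^2(\mathbb R^p). \tag{3.5}$$

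Choose $\varphi\in C_c^\infty(\Omega)$ equal to 1 on the support of the given $f$. By (3.4) and (3.5), Lemma 6 applies in $L^2(\Omega)$ with $\Sigma_n$ the sums (1.1) and $u_n(g)=\tilde\tau_n(\varphi g)$. So $\tilde\tau(f)\prec\sigma(f;\Omega)$.

Conversely, let $\Sigma_n$ consist of the $g\in L^2(\mathbb R^p)$ whose Fourier transform vanishes outside $D_1(A)$ for some $A$ with $|A|\le n$. If $h\in L^2(\Omega)$ is orthogonal to $Y_K$, then $\hat h$ vanishes to order $K$ on the subspaces of $A$. After rescaling $\Omega$ into the unit ball, Theorem 3(b) gives $\|\hat h\|_{L^2(D_1(A))}\le C_\Omega e^{-K}\|h\|_2$. By Lemma 3(i) and duality,

$$\sigma_{K^qn}(g;\Omega)\le C_\Omega\, e^{-K}\|g\|_2\qquad\text{for }g\in\Sigma_n.$$

Lemma 6 completes the proof. ∎

**APPLICATION 3.** For radial functions the criterion reduces to a bandwidth condition. If $f\in L^2$ is radial and has compact support in $\Omega$, then

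$$\sigma_n(f;\Omega)=O(n^{-\alpha})\quad\text{if and only if}\quad\int_{|\xi|>\rho}|\hat f|^2=O(\rho^{-2(p-\ell)\alpha}).$$

Sufficiency follows from Theorem 4 and (3.5) with a single subspace, since $\Delta_A\ge1$.

For necessity, give the forms of degree $m$ the $L^2$ norm of the uniform distribution on $S$. This space has dimension $N=\binom{m+r}r$, and its reproducing kernel $k_\theta$ has squared norm $N$. Let $\Pi$ be the projection on the forms that vanish on the $n$ subspaces. Its range has codimension at most $n\binom{m+\ell-1}{\ell-1}$.

The form $Q_\theta=\Pi k_\theta/N$ has $\|Q_\theta\|\le1$ and $0\le Q_\theta(\theta)\le1$. The mean of $1-Q_\theta(\theta)$ over $S$ is the codimension divided by $N$, which is at most $Cn/m^q$. Take $m=\lceil(4Cn)^{1/q}\rceil$. Then $Q_\theta(\theta)\ge\frac12$, and so $\Delta_A(\theta)\le m$, on at least half of $S$. Since $\hat f$ is radial,

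$$\tilde\tau_n(f)^2\ge\tfrac12\int_{|\xi|>m}|\hat f|^2,$$

and Theorem 4 gives necessity. For $\ell=1$ this agrees with the results of Oskolkov (1997) and of Konovalov, Leviatan and Maiorov (2008).
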